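\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newenvironment{reminder}[1]{\medskip\noindent{\bf Reminder of #1.}\em}{\par\smallskip}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{{\mathsf T}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}

\title{The Square-Root Limit on Improving the Sparse Vector Technique\\ for High-Confidence Validation}
\author{Claude}
\date{Autonomous unpublished manuscript}

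\begin{document}
\maketitle

\begin{abstract}
The sparse vector technique lets one sample validate $m$ adaptively chosen low-sensitivity statistics against a threshold, until $k$ of them test positive. With the version of Cohen, Lyu, Nelson, Sarl\'os and Stemmer (ITCS 2023), population accuracy $\alpha$ at confidence $1-\beta$ costs about $\Gamma=\sqrt{k/\ln(1/\beta)}\,\ln m$ times as many samples as non-adaptive validation. We determine how much of this overhead can be removed when privacy is not required. Our bounds meet at high accuracy and high confidence: $m\ge k^2$, $\alpha\le\min\{1/\Gamma,1/200\}$, $(k\ln^2m)^{1/3}\le\ln(1/\beta)\le k/\ln^2m$, and $\beta$ is at most a fixed power of $\alpha/m$.

First, for mechanisms that access the queries through $\mathrm{poly}(1/\beta)$ black-box evaluations, the overhead $\Gamma$ is optimal up to a constant factor. Second, for unrestricted mechanisms the optimal overhead is $\sqrt\Gamma$, up to a factor $O(\sqrt{\ln k})$. The sample complexity is then about $k^{1/4}\ln^{3/4}(1/\beta)\ln^{1/2}m/\alpha^2$, so the costs of adaptivity and confidence cannot be made additive. The mechanism attaining this rate smooths each query using exponentially many evaluations, and moves its copy of the sample toward its own answers. Both lower bounds use nonlinear queries.
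\end{abstract}

\section{Introduction}

A holdout sample is often consulted many times, with each question chosen in view of earlier answers. Differential privacy keeps such answers valid for the population \cite{DFH15a,BNS16}. When few answers are positive, the sparse vector technique (SVT) \cite{DNR09} does so at a cost that is only logarithmic in the number of questions \cite{DFH15b}.

Cohen, Lyu, Nelson, Sarl\'os and Stemmer \cite{CLN23} studied how this cost grows with the confidence. Their Repetitive SVT pays for the failure probability $\beta$ through a single additive term in its error on the sample. Passing to the population, however, requires the privacy parameter $\delta$ to be below $\beta$, which brings back a multiplicative factor $\sqrt{\ln(1/\beta)}$. An analyst who only wants valid answers has no need for privacy. We ask how much of this factor belongs to the statistical problem itself.

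\begin{definition}[Sparse validation]
A \emph{query} is a function $q:\calX^n\to\mathbb R$ that changes by at most $1/n$ when one entry is replaced. Its population value is $q(P)=\Ex_{S\sim P^n}q(S)$. A mechanism receives $S=(x_1,\dots,x_n)\sim P^n$. An analyst, who may know $P$ but does not see $S$, adaptively asks queries, each answered by $\top$ or $\bot$. The game ends after $m$ queries or $k$ answers $\top$. The answer $\top$ is \emph{wrong} if $q(P)<-\alpha$, and $\bot$ is wrong if $q(P)>\alpha$. The mechanism is \emph{$(\alpha,\beta)$-accurate} if, for every finite $\calX$, every $P$ and every analyst, the probability of a wrong answer is at most $\beta$.
\end{definition}

Throughout, we write
\[
L=\ln(1/\beta),\qquad \ell=\ln m,\qquad \Gamma=\ell\sqrt{k/L},
\]
and we assume, for a sufficiently large absolute constant $C_0$, that
\begin{equation}\label{eq:regime}
\alpha\le 1/200,\qquad m\ge k^2\ge4,\qquad C_0\ln(m/\alpha)\le L\le k/\ell^2 .
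\end{equation}
In particular $L$, $k$ and $\ell$ exceed any absolute constant that we need.

Under \eqref{eq:regime}, non-adaptive queries require $\Theta(L/\alpha^2)$ samples. The Repetitive SVT is $(\eps,\delta)$-private with sample error $O((\ell\sqrt{k\ln(1/\delta)}+L)/(\eps n))$ \cite[Section~4.2]{CLN23}. Taking $\eps=\Theta(\alpha)$ and $\ln(1/\delta)=\Theta(L)$ in the generalization theorem of \cite{BNS16} makes it $(\alpha,\beta)$-accurate with
\begin{equation}\label{eq:svt}
n=O\Big(\frac{\ell\sqrt{kL}+L}{\alpha^2}\Big)=O\Big(\Gamma\cdot\frac{L}{\alpha^2}\Big).
\end{equation}

Algorithm~\ref{algo} improves on \eqref{eq:svt}. It keeps a hidden vector $z$, where $z_i$ describes to what extent $x_i$ is present: fully at $z_i=3$, and not at all at $z_i=0$. Each query is replaced by a smooth function of $z$. After every randomized answer, $z$ takes a gradient step that makes that answer more likely.

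\begin{algorithm2e}[h]
\caption{Self-correcting validation}\label{algo}
\DontPrintSemicolon
\KwIn{A sample $S$. Let $\gamma=\alpha/8$, $b=\alpha n/(4\ln 2m)$ and $\theta=c_0/\sqrt{kL}$, for a small absolute constant $c_0$.}
Independently for each $i\in[n]$: with probability $\gamma$ draw $z_i$ uniformly from $[0,3]$, and otherwise set $z_i\gets3$\;
\For{each query $q$}{
 $f\gets f_{q,S}$, the function of Lemma~\ref{lem:smooth}\;
 $p\gets1/(1+e^{-f(z)/b})$, and draw $Y\sim\mathbf{Ber}(p)$\;
 \lIf{$|f(z)|>\alpha n/4$}{$Y\gets\mathbf 1\{f(z)>0\}$}\label{line:override}
 Output $\top$ if $Y=1$, and $\bot$ otherwise\;
 $z\gets z+\theta(Y-p)\nabla f(z)$\;
}
\end{algorithm2e}

\paragraph*{Main Theorems.} Below, $C$ and $c$ are positive absolute constants. The first two theorems concern unrestricted mechanisms, which see each query in its entirety.

\begin{theorem}[Upper bound]\label{thm:upper}
Assume \eqref{eq:regime}. An $(\alpha,\beta)$-accurate mechanism exists whenever
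\[
n\ge C\,\frac{\sqrt\Gamma\,L+\ell\sqrt k}{\alpha^2}.
\]
\end{theorem}

\begin{theorem}[Lower bound for all mechanisms]\label{thm:all}
Assume \eqref{eq:regime} and $\Gamma\le L$. Every $(\alpha,\beta)$-accurate mechanism has
\[
n\ge c\,\min\Big\{\sqrt{\Gamma/\ln k},\ \frac1\alpha\Big\}\cdot\frac L{\alpha^2}.
\]
\end{theorem}

Algorithm~\ref{algo} evaluates each query on exponentially many inputs. The next theorem shows that a large number of evaluations is unavoidable. A \emph{$W$-evaluation mechanism} learns about the queries only by evaluating them on tuples of its choice, at most $W$ times in total. Its computation is otherwise unlimited.

\begin{theorem}[Lower bound for black-box mechanisms]\label{thm:box}
Assume \eqref{eq:regime}. Every $(\alpha,\beta)$-accurate $W$-evaluation mechanism has
\[
n\ge c\,\min\Big\{\Gamma,\ \frac1\alpha\cdot\frac{L}{L+\ln W}\Big\}\cdot\frac L{\alpha^2}.
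\]
If the mechanism evaluates queries only at $S$, as the Repetitive SVT does, then $n\ge c\,\Gamma L/\alpha^2$.
\end{theorem}

The condition $\Gamma\le L$ is the same as $L\ge(k\ell^2)^{1/3}$, and it implies $\ell\sqrt k\le\sqrt\Gamma L$. We therefore obtain the following.

\begin{corollary}\label{cor}
Assume \eqref{eq:regime} and $\Gamma\le\min\{L,1/\alpha\}$.
\begin{itemize}
\item For every fixed $D\ge1$, the optimal sample size of $\beta^{-D}$-evaluation mechanisms is $\Theta(\ell\sqrt{kL}/\alpha^2)$. The Repetitive SVT attains it.
\item The optimal sample size of unrestricted mechanisms is $k^{1/4}L^{3/4}\ell^{1/2}/\alpha^2$, up to a factor $O(\sqrt{\ln k})$.
\end{itemize}
\end{corollary}

For example, let $m=k^2$, $\beta=e^{-\sqrt k}$ and $\alpha=1/k$, and ignore logarithms. Adding the costs of adaptivity and confidence would give $\alpha^2n=k^{1/2}$. The optimum is $k^{5/8}$, and it is $k^{3/4}$ with $\mathrm{poly}(1/\beta)$ evaluations.

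\begin{remark}
The lower bounds use nonlinear queries, very large domains and inefficient analysts. They apply to the Repetitive SVT in the generality in which it is stated, but not to its application to linear queries in \cite{CLN23}. We do not close the $\sqrt{\ln k}$ gap, and we do not determine the two optima of Corollary~\ref{cor} outside its range.
\end{remark}

\subsection{Relation to Prior Work}

\paragraph{Comparison with upper bounds.} The product $\sqrt{k\ln(1/\beta)}$ appears in the bounds obtained through approximate privacy \cite{BNS16,DK22,CLN23}, and also in Blanc's bound for subsampling \cite{Bla23}. For linear queries, Gribelyuk et al.\ \cite{GLL26} recently achieved $(\sqrt k/\alpha+1/\alpha^2)\,\mathrm{polylog}(k/\alpha\beta)$ samples for $k$ queries, by maintaining weights on the sample points. Their confidence cost is multiplicative. To our knowledge, \eqref{eq:svt} is the best published bound for low-sensitivity queries under \eqref{eq:regime}.

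\paragraph{Comparison with lower bounds.} The fingerprinting attacks of \cite{HU14,SU15,NSS18} work at constant confidence. Lyu and Talwar \cite{LT24} obtain a factor $\ln m$ for adaptive linear queries, and show that $\sqrt{\ln(1/\delta)}$ is necessary for \emph{private} query release. The limits of private repetition and testing are studied in \cite{Tal24,CHU26}, and the number of evaluations needed to privatize a black-box statistic in \cite{BLMS26}. Theorems~\ref{thm:all} and~\ref{thm:box} assume neither privacy nor accuracy on the sample.

\paragraph{Borrowed ideas.} The smoothing is the regularization of Lasry and Lions \cite{LL86}. That contractive updates hide their starting point is the principle behind amplification by iteration \cite{FMTT18}. Our generalization lemma follows average leave-one-out stability \cite{FS18} and the covariance view of overfitting \cite{SL23}. The potential in the appendix is in the style of \cite{DHK08}. Theorem~\ref{thm:all} uses reconstruction from random sums \cite{DN03}, and Theorem~\ref{thm:box} hides the support of the population in the spirit of \cite{HU14}.

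\subsection{Intuition}

This subsection is informal. Write $R=\alpha^2n$, and measure query values in units of the tolerance $\alpha$.

\paragraph{A lucky feature.} Give each point $e^{\Theta(R)}$ random features. Their number can be tuned so that, with probability about $e^{-L}$, one feature has empirical mean $\Theta(\alpha)$ and leads all others by a margin $\lambda=L/R$. An analyst who identifies this feature can force an error. A nonlinear query can shift by $\lambda$ according to one bit of its name, so each $\top$ reveals about $(\lambda\ell)^2$ bits. After $L$ bits are known, fewer competitors remain and the margin doubles. The later stages are thus geometrically cheaper, and $k\approx L/(\lambda\ell)^2$ suffices. This is $R\approx\Gamma L$.

\paragraph{Smoothing squares the signal.} A mechanism that sees the whole query can bound its second derivative, which turns a step of width $\lambda$ into one of height $\lambda^2$. The linear part of the query survives smoothing. The gradient steps deal with it, by contracting $z$ along directions that are queried often. The same calculation now gives $k\approx L/(\lambda^2\ell)^2$, or $R\approx\sqrt\Gamma L$.

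\paragraph{Why nothing better is possible.} The analyst places the lucky feature among many features that really are biased in the population. The mechanism cannot tell which one is spurious. Queries then aggregate all of them, each with weight about $\lambda^2$, and the aggregate fluctuates too much to be ignored.

\section{Proof of the Upper Bound}

\begin{reminder}{Theorem~\ref{thm:upper}}
Under \eqref{eq:regime}, an $(\alpha,\beta)$-accurate mechanism exists if $\alpha^2n\ge C(\sqrt\Gamma L+\ell\sqrt k)$.
\end{reminder}

We fix $P$ and the coins of the analyst, so each query is determined by the previous answers. If $\alpha^2n>m$, simply answer $\top$ when $q(S)\ge0$. There are fewer than $2^m$ possible queries, so McDiarmid's inequality bounds the error probability by $2^{m+1}e^{-2m}\le\beta$. From now on we assume $\alpha^2n\le m$, so that $n\le e^L$, and analyze Algorithm~\ref{algo}.

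\paragraph*{Notation.} We write $\clip(x;s,t)$ for the point of $[s,t]$ nearest to $x$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. Fix a dummy element $x^\circ\in\calX$.

\subsection{Smoothing a Query}

\begin{lemma}\label{lem:smooth}
To each query $q$ and sample $S$ one can assign a $C^\infty$ function $f=f_{q,S}$ on $\mathbb R^n$ such that:
\begin{itemize}
\item[(a)] $|\partial_if|\le1$ and $\|\nabla^2f\|\le4$ everywhere.
\item[(b)] $\partial_if(z)=0$ if $z_i\in\{0,3\}$. On $\{z:z_i<1/8\}$, the function $f$ does not depend on $x_i$.
\item[(c)] If all but $N$ coordinates of $z$ equal $3$, then $|f(z)-nq(S)|\le N$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $G(z)=n\,\Ex q(S')$, where $S'$ independently keeps each $x_i$ with probability $\clip(z_i-1;0,1)$ and otherwise replaces it by $x^\circ$. Put
\[
G_1(z)=\min_u\big(G(z+u)+|u|^2\big),\qquad G_2(z)=\max_v\big(G_1(z+v)-2|v|^2\big).
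\]
Let $f$ be the convolution of $G_2$ with a fixed smooth probability density supported in $[-1/8,1/8]^n$. The function $G$ is $1$-Lipschitz in each coordinate, and all three operations preserve this.

The function $G_2+2|\cdot|^2$ is a maximum of affine functions, hence convex. Similarly, $G_1-|\cdot|^2$ is concave. Therefore
\[
G_2(z)-2|z|^2=\max_w\big(G_1(w)-|w|^2-|w-2z|^2\big)
\]
is a partial maximum of a jointly concave function, hence concave. Convolution preserves both bounds, which proves (a).

By the coordinatewise Lipschitz bound, we may restrict to $\|u\|_\infty\le1/2$ and $\|v\|_\infty\le1/4$. So $f(z)$ is determined by the function $u\mapsto G(z+u)$ on $[-7/8,7/8]^n$, and it lies between the extreme values of that function. For $z_i<1/8$, that function depends on neither $z_i$ nor $x_i$. For $z_i>23/8$, it does not depend on $z_i$, and $x_i$ is always kept. This gives (b) and (c).
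\end{proof}

By (b), a coordinate that starts at $0$ or $3$ never moves. We call a coordinate \emph{free} if it starts below $3$.

\subsection{From Scores to Generalization}

The \emph{soft version} of Algorithm~\ref{algo} omits Line~\ref{line:override}. Let $\pi_y(S,z)>0$ be the probability that it produces the transcript $y$ from the initial state $z$. This is a smooth function of $z$, and it does not depend on $x_i$ when $z_i=0$. The \emph{score} $s$ is the gradient of $\ln\pi_y(S,z)$ with respect to the free coordinates.

\begin{lemma}\label{lem:score}
Let $\Lambda=C_1(\sqrt\Gamma L+\ell\sqrt k)$ for a suitable absolute constant $C_1\ge1$. For every $S$ and every $z\in[0,3]^n$ with at most $\alpha n$ free coordinates,
\[
\Ex_{y\sim\pi(S,z)}\big(\|s\|_1-\Lambda\big)_+\le e^{-4L}.
\]
\end{lemma}

The proof is in Appendix~\ref{app}. We now show that a small score prevents overfitting.

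\begin{lemma}\label{lem:transfer}
Suppose $\alpha^2n\ge768\Lambda$, and assign a query $q_y$ to each transcript $y$. In the soft version,
\[
\Pr[q_y(S)-q_y(P)\ge\alpha/2]\le\frac{48}\alpha e^{-\alpha^2n/128}+e^{-4L}.
\]
\end{lemma}

\begin{proof}
Let $X=n(q_y(S)-q_y(P))$, $\lambda=\alpha/32$ and $\phi=\exp(\lambda\min\{X-\alpha n/2,0\})\le1$. It suffices to bound $\Ex\phi$.

Fix $y$ and $z$, and write $X=\sum_i\Delta_i$ as its Doob martingale in $x_1,\dots,x_n$. We have $|\Delta_i|\le1$, and $\Delta_i$ has mean zero over $x_i$ when the other entries are fixed. Let $\pi^i_y$ be $\pi_y$ with $z_i$ set to $0$, and let $\phi^i$ be $\phi$ with $x_i$ set to $x^\circ$. Neither depends on $x_i$, and $e^{-\lambda}\le\phi^i/\phi\le e^\lambda$. Hence
\begin{equation}\label{eq:cov}
\Ex_S[\pi_y\phi X]=\sum_i\Ex_S\big[(\pi_y\phi-\pi^i_y\phi^i)\Delta_i\big]
\le2\lambda n\,\Ex_S[\pi_y\phi]+2\sum_i\Ex_S\big[\phi\,|\pi_y-\pi^i_y|\big].
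\end{equation}

We sum over $y$ and average over $z$. Let $N_i$ count the free coordinates other than $i$. The event $N_i>2\gamma n$ has probability at most $e^{-\gamma n/3}$, and on it we use $\sum_y|\pi_y-\pi_y^i|\le2$. Otherwise we use $|\pi_y-\pi^i_y|\le\int_0^3|\partial_i\pi_y|\,dz_i$. The law of $z_i$ has density $\gamma/3$ on $(0,3)$, so
\[
\Ex_{z_i}|\pi_y-\pi_y^i|\le\frac3\gamma\,\Ex_{z_i}\big[\mathbf 1\{i\text{ is free}\}\,\pi_y|s_i|\big].
\]
The states on the right have at most $2\gamma n+1\le\alpha n$ free coordinates. Also, $\phi$ does not depend on $z$, and $\phi\|s\|_1\le\Lambda\phi+(\|s\|_1-\Lambda)_+$. Thus \eqref{eq:cov} and Lemma~\ref{lem:score} give
\[
\Ex[\phi X]\le\Big(2\lambda n+\frac{6\Lambda}\gamma\Big)\Ex\phi+\frac6\gamma e^{-4L}+4ne^{-\gamma n/3}
\le\frac{\alpha n}8\Ex\phi+\frac{48}\alpha e^{-4L}+4ne^{-\alpha^2n/128}.
\]
On the other hand, $X\ge-n$ always, and $\phi\le e^{-\alpha^2n/128}$ when $X<\alpha n/4$. So
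\[
\Ex[\phi X]\ge\frac{\alpha n}4\Ex\phi-2ne^{-\alpha^2n/128}.
\]
Comparing the last two displays proves the lemma.
\end{proof}

\subsection{Wrap-up}

The answer forced by Line~\ref{line:override} has probability at least $1-1/(2m)$ in the soft version. Both versions update $z$ in the same way given the answers. So, for fixed $S$ and initial state, each transcript is at most $(1-1/(2m))^{-m}\le2$ times as likely under Algorithm~\ref{algo} as under the soft version.

If $y$ contains a wrong answer, let $q$ be the first query answered wrongly. Put $q_y=q$ if its answer is $\top$, and $q_y=-q$ otherwise. For all other $y$, put $q_y=0$. Except with probability $e^{-\gamma n/3}$, at most $\alpha n/4$ coordinates are free. In that case Lemma~\ref{lem:smooth}(c) and Line~\ref{line:override} ensure that $\top$ implies $q(S)\ge-\alpha/2$, and that $\bot$ implies $q(S)\le\alpha/2$. A wrong answer then implies $q_y(S)-q_y(P)>\alpha/2$. By Lemma~\ref{lem:transfer}, the error probability is at most
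\[
e^{-\gamma n/3}+\frac{96}\alpha e^{-\alpha^2n/128}+2e^{-4L}.
\]
This is below $\beta$ for large $C$, since $\alpha^2n\ge CL$ and $L\ge\ln(1/\alpha)$. \qed

\section{Proofs of the Lower Bounds}

We write $R=\alpha^2n$. In both proofs, the constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on the small constant $c$. Let $d(a)=\int_0^a\operatorname{artanh}$ be the KL divergence of a sign with mean $a$ from a uniform sign. For $0\le a\le1/2$,
\[
a^2/2\le d(a)\le\min\{a^2/2+a^4,\ \tfrac a2\operatorname{artanh}a\}.
\]

\begin{fact}\label{fact:one}
Every $(\alpha,\beta)$-accurate mechanism has $R\ge L/20$.
\end{fact}

\begin{proof}
Ask $q(S)=\sum_ix_i/(2n)$ for signs with mean $3\alpha$ or $-3\alpha$. The two laws of $S$ have KL divergence at most $19R$. The Bretagnolle--Huber inequality gives $\beta\ge e^{-19R}/4$.
\end{proof}

\subsection{Unrestricted Mechanisms}

\begin{reminder}{Theorem~\ref{thm:all}}
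Under \eqref{eq:regime} and $\Gamma\le L$, accuracy requires $R\ge cL\min\{\sqrt{\Gamma/\ln k},1/\alpha\}$.
\end{reminder}

Suppose that an accurate mechanism violates this bound. Then
\begin{equation}\label{eq:Rbounds}
L/20\le R\le c\min\{L^{3/2},\,k,\,L/\alpha\},\qquad R^4\le c^4kL^3\ell^2/\ln^2k .
\end{equation}

\subsubsection{The Populations}

Let $a=16\alpha$ and $R_0=a^2n/2=128R\ge6L$. Define margins $\lambda_s=30^{s-s^*}/2$ for $0\le s\le s^*$, where $s^*\ge1$ is the least integer for which $\lambda_0R_0\le L/4$. Then $\lambda_0R_0>L/120$. Put
\[
\eta=\lceil\ln(16/\lambda_0)\rceil,\quad r_s=\frac{8\eta}{\lambda_s^2},\quad J_s=16r_s\Big\lceil\frac{16r_s}\ell\Big\rceil,\quad J=J_0,\quad K_s=\frac{e^{(1-\lambda_s)R_0}}J,\quad K=\lfloor K_0\rfloor .
\]
The $r_s$ are integers, and $J_{s+1}\le J_s/900$. For small $c$ and large $L$, \eqref{eq:Rbounds} gives $1/\lambda_0=O(\sqrt L)$ and $\lambda_0^2R_0=\Omega(\sqrt L)$, as well as
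\begin{equation}\label{eq:par}
\lambda_0\ge4a,\qquad \eta=O(\ln k),\qquad s^*=O(\ln L),\qquad J\le L^3,\qquad \lambda_0^2R_0\ge64\ln J .
\end{equation}

The domain is $\{\pm1\}^{[J]\times[K]}$, viewed as $J$ blocks with $K$ labels each. For $\omega\in[K]^J$, let $P_\omega$ have independent coordinates, with mean $a$ at each position $(j,\omega_j)$ and mean zero elsewhere. The next lemma turns a sum over the planted labels into a query.

\begin{lemma}\label{lem:gadget}
Let $I\subseteq[J]$ have size $J_s$, and let $U_j\subseteq[K]$ have size at most $K_s$ for $j\in I$. Let $\sigma$ be a table of signs $\sigma_j(u)$, and write $\sigma(\omega)=\sum_{j\in I}\sigma_j(\omega_j)$. There is a query $q_\sigma$, depending only on $s$, $I$, the lists $U_j$ and $\sigma$, such that whenever $\omega_j\in U_j$ for all $j\in I$,
\[
\sigma(\omega)\ge4r_s\ \Rightarrow\ q_\sigma(P_\omega)>\alpha,\qquad
\sigma(\omega)\le2r_s\ \Rightarrow\ q_\sigma(P_\omega)<-\alpha .
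\]
\end{lemma}

\begin{proof}
Write $r=r_s$, $\lambda=\lambda_s$ and $\rho=7r\lambda/8$. Call $u\in\prod_{j\in I}U_j$ \emph{high} if $\sigma(u)\ge4r$. If no $u$ is high, take $q_\sigma=-1$. Otherwise define
\[
\Phi_{\Delta,u}(S)=\sum_{i=1}^n\clip\Big(\sum_{j\in\Delta}x_i(j,u_j);-\rho,\rho\Big),\qquad
F=\max_{u\text{ high}}\ \min_{\Delta\subseteq I,\,|\Delta|=r}\Phi_{\Delta,u}.
\]
Replacing one entry changes $F$ by at most $2\rho$. Each $\Phi_{\Delta,u}$ is a function of $nr$ independent signs with differences at most $2$, so it is subgaussian with variance proxy $nr$.

Suppose $\sigma(\omega)\le2r$. Every high $u$ differs from $\omega$ in at least $r$ blocks. If $\Delta$ consists of such blocks, then $\Ex\Phi_{\Delta,u}=0$. There are at most $(JK_s)^r$ such variables, so
\[
\Ex F\le r\sqrt{2n\ln(JK_s)}=ran\sqrt{1-\lambda}\le ran(1-\lambda/2).
\]

Suppose $\sigma(\omega)\ge4r$. Consider the expected clipped sum of $r$ signs of mean $a'\in[0,a]$. It vanishes at $a'=0$. Its derivative in $a'$ is at least $r\Pr[|w|\le\rho-1]$, where $w$ is the sum of $r-1$ of the signs. Since $\rho-1\ge ra+r\lambda/2$, Hoeffding's inequality bounds this probability below by $1-2e^{-\eta}\ge1-\lambda/8$. Taking $u=\omega$ and using \eqref{eq:par},
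\[
\Ex F\ge ran(1-\lambda/8)-r\sqrt{2n\ln J}\ge ran(1-\lambda/4).
\]
Set $q_\sigma=(F-ran(1-3\lambda/8))/(2\rho n)$. In both cases $q_\sigma(P_\omega)$ has the required sign, and its magnitude is at least $a/14>\alpha$.
\end{proof}

\subsubsection{An Analyst Who Knows the Labels}

For $s<s^*$, let
\[
\eps_s=r_s/J_s,\qquad \ell_s=64\eps_s^2J_s\in[5,\ell/4],\qquad k_s=\lceil4\lambda_{s+1}R_0/\eps_s^2\rceil,\qquad m_s=\lceil30k_se^{\ell_s}\rceil .
\]
The analyst $\calB$ knows $\omega$. It starts with $I=[J]$ and $U_j=[K]$, and runs phases $s=0,\dots,s^*-1$ as follows.
\begin{enumerate}
\item Draw $m_s$ independent uniform tables. Ask their queries $q_\sigma$ until $k_s$ of them have received $\top$.
\item For $j\in I$, let $X_j(u)$ be the sum of $\sigma_j(u)$ over these $k_s$ tables. Keep in $U_j$ only the labels with $X_j(u)\ge\eps_sk_s$.
\item Say that $j\in I$ \emph{survives} if $\omega_j\in U_j$. Replace $I$ by its first $J_{s+1}$ survivors.
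\end{enumerate}
It aborts if the tables run out, if a pruned list has more than $K_{s+1}$ labels, or if too few blocks survive. At the end, it takes the first block $j\in I$ and asks
\[
q^*(S)=\frac1{2n}\Big(\max_{u\in U_j}\sum_ix_i(j,u)-0.85\,an\Big).
\]
Since $\omega_j\in U_j$, we have $q^*(P_\omega)\ge0.075a>\alpha$.

The analyst respects both budgets. By \eqref{eq:Rbounds} and \eqref{eq:par},
\[
\sum_sk_s=O\Big(\sum_s\lambda_sR_0\Big(1+\frac{\eta^2}{\lambda_s^4\ell^2}\Big)\Big)=O\Big(R+\frac{R^4\ln^2k}{L^3\ell^2}\Big)<k,
\]
and so $1+\sum_sm_s\le1+31km^{1/4}\le m$.

\begin{lemma}\label{lem:planted}
For every $\omega$, with probability at least $0.9$ over $S\sim P_\omega^n$ and all coins, $\calB$ asks $q^*$ and receives $\top$.
\end{lemma}

\begin{proof}
Condition on the history before phase $s$. There are at most $(em_s/k_s)^{k_s}\le e^{2k_s\ell_s}$ sets of $k_s$ tables. We show that each of the following fails with probability $e^{-\Omega(L)}$. Note that $k_s\ge L$.

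\emph{At least $k_s$ tables have $\sigma(\omega)\ge4r_s$.} For even $J'$ and an integer $t\in[0,J'/8]$, a sum of $J'$ uniform signs is at least $2t$ with probability at least $e^{-16t^2/J'}/15$ \cite[Proposition~7.3.2]{MV08}. So each table qualifies with probability at least $e^{-\ell_s}/15$, and a Chernoff bound applies.

\emph{For every set of $k_s$ tables, $\sum_{j\in I}X_j(\omega_j)^2\le896\,\eps_s^2k_s^2J_s$.} For a fixed set, the $X_j(\omega_j)$ are independent and $\Ex\exp(X_j(\omega_j)^2/(4k_s))\le\sqrt2$. So the sum exceeds $4k_s(J_s/2+3k_s\ell_s)$ with probability at most $e^{-3k_s\ell_s}$. Now use $J_s\le k_s\ell_s$ and a union bound.

\emph{For every set of $k_s$ tables, all pruned lists have size at most $K_{s+1}$.} For a fixed set and block, labels are kept independently, and their expected number is at most $K_se^{-\eps_s^2k_s/2}\le K_{s+1}/6$. The list is too long with probability at most $2^{-K_{s+1}}$. The union bound succeeds because $K_{s+1}\ge e^{3L}/L^3$ and $2k_s\ell_s\le k\ell\le L^3$.

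Assume that these statements hold in all phases and that the mechanism never errs. This has probability at least $0.9$. The tables do not run out, by the first statement and Lemma~\ref{lem:gadget}. Every table answered $\top$ has $\sigma(\omega)>2r_s$, so $\sum_jX_j(\omega_j)>2\eps_sk_sJ_s$. The survivors contribute more than $\eps_sk_sJ_s$ to this sum. By Cauchy--Schwarz and the second statement, there are more than $J_s/896\ge J_{s+1}$ of them. So $\calB$ never aborts, and $q^*$ receives $\top$.
\end{proof}

\subsubsection{Removing One Planted Label}

Let $P_\omega^{-j}$ be $P_\omega$ with block $j$ made uniform. If $\omega_j$ is uniform and the other labels are fixed, then the law of $S\sim P_\omega^n$ has density
\[
\nu_j(S)=\frac1K\sum_{u\in[K]}\prod_i(1+a\,x_i(j,u))
\]
with respect to $(P_\omega^{-j})^n$. We bound it under $P^n_\omega$. The terms $u\ne\omega_j$ contribute at most $1$ in expectation, hence at most $e^{L/4}$ except with probability $e^{-L/4}$. The logarithm of the product for $u=\omega_j$ has mean $nd(a)\le R_0+L/20$, by \eqref{eq:Rbounds}. By Hoeffding's inequality, it exceeds its mean by $L/20$ with probability $e^{-\Omega(L^2/R_0)}=e^{-\Omega(\sqrt L)}$. Finally, $\ln K\ge R_0-L/4-\ln 2J$. So with probability at least $0.9$ we have $\nu_j(S)\le e^{L/2}$ for all $j$.

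Let $\calB_j$ act like $\calB$, except that it declares $j$ a survivor whenever $j\in I$. It asks $q^*$ only if the final block is $j$ and $U_j\neq\emptyset$. This analyst never uses $\omega_j$. With the same coins, it agrees with $\calB$ on every run in which $\calB$ finishes with block $j$. Let $\mathcal E_j$ be the event that $\calB_j$ asks $q^*$, receives $\top$, and $\nu_j(S)\le e^{L/2}$. Lemma~\ref{lem:planted} gives $\sum_j\Pr[\mathcal E_j]\ge1/2$ for uniform $\omega$.

Fix $j$ and the labels outside block $j$ so that $\Pr[\mathcal E_j]\ge1/(2J)$ for uniform $\omega_j$. The probability of $\mathcal E_j$ given $S$ does not depend on $\omega_j$. Therefore, when the population is $P_\omega^{-j}$, the event $\mathcal E_j$ has probability at least $e^{-L/2}/(2J)>\beta$. On this event $|U_j|\le e^{R_0/2}$, and so
\[
q^*(P_\omega^{-j})\le\frac{\sqrt{nR_0}-0.85\,an}{2n}=\frac a2\Big(\frac1{\sqrt2}-0.85\Big)<-\alpha .
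\]
The answer $\top$ is wrong, which contradicts accuracy. \qed

\subsection{Black-Box Mechanisms}

\begin{reminder}{Theorem~\ref{thm:box}}
Under \eqref{eq:regime}, an accurate $W$-evaluation mechanism has $R\ge c\min\{\Gamma L,\ L^2/(\alpha(L+\ln W))\}$. The second term is absent if it evaluates queries only at $S$.
\end{reminder}

Suppose that an accurate mechanism violates this bound. In particular, $L/20\le R\le c\ell\sqrt{kL}\le ck$.

\subsubsection{The Attack}

We use fresh parameters. Let $A$ be the least integer that is at least $8\alpha n$ and has the parity of $n$. Put
\[
a=A/n\le10\alpha,\qquad h=\operatorname{artanh}a\le11\alpha,\qquad R_0=nd(a)\in[1.6L,\ hA/2].
\]
Let $L_s=2^{s-1}L$, $g_s=L_s/(8h)$ and $K=\lfloor e^{R_0-L_0}\rfloor$. There is one phase for each $s\ge0$ with $L_s\le2R_0$, and in every phase $g_s\le A/8$. We use two standard binomial estimates. A sum of $n$ uniform signs equals $A$ with probability at least $e^{-R_0}/(n+1)$. A sum $Z$ of at most $n$ uniform signs satisfies
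\begin{equation}\label{eq:tail}
\Pr[Z\ge A-x]\le e^{-R_0+hx}.
\end{equation}

\paragraph*{The population.} Consider the items $\{\pm1\}^K\times[100n^2]$, each consisting of $K$ features and a tag. Map them by a uniformly random injection into a domain $\calX$. Let $\calZ$ be the image, and take $|\calX|\ge n+100nW|\calZ|$. The population $P$ is uniform on $\calZ$. With probability at least $0.99$, independently of the features, $n$ draws have distinct tags.

\paragraph*{The queries.} Given a tuple, let $T$ be the set of its entries that lie in $\calZ$, and let $Z_u(T)$ be the sum of feature $u$ over $T$. All our queries have the form
\[
q=\frac{w(T)\,G(T)}{3n},\qquad w(T)=\Big(1-\frac{n-|T|}A\Big)_+,
\]
where $|G|\le A$ and $G$ changes by at most $2$ when one entry is replaced. Such a $q$ has sensitivity at most $1/n$.

The analyst keeps a list $U_s$, with $U_0=[K]$. For each query of phase $s$, it draws uniform bits $\sigma(u)\in\{0,1\}$, and an offset $\xi$ such that $\xi+2A$ is exponential with mean $12A/\ell$. It uses
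\[
G(T)=\clip\Big(\xi+\max_{u\in U_s}\sigma(u)\clip\big(Z_u(T)-A+2g_s;0,g_s\big);\ -A,A\Big),
\]
where an empty maximum is $0$. Put $\eps_s=g_s\ell/(12A)$ and $\delta_s=\min\{\eps_s,1\}/10$. The phase ends after $k_s=\lceil L_s/(2\delta_s^2)\rceil$ answers $\top$. A label of $U_s$ enters $U_{s+1}$ if its bit was $1$ in at least a $1/2+\delta_s$ fraction of these $k_s$ queries. Summing two geometric series gives
\[
\sum_sk_s=O\Big(R+\frac{R^2}{\ell^2L}\Big)<k .
\]

If a single label $u$ remains, the analyst draws a uniform sign $\zeta$ and asks a final query, with $G(T)=\zeta\clip(A/2-Z_u(T);0,A)$. For a fresh sample with distinct tags, the clipped term has mean $A/2$ by symmetry. Hence $\zeta q(P)\ge0.99a/6>\alpha$. If the list is not a singleton, the final query is zero.

\subsubsection{Reduction to an Ideal Game}

Fix a label $u^*$. Condition on the sample having distinct tags and on $Z_{u^*}(S)=A$. Assign to each query of phase $s$ the number
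\[
v=\clip(\xi+g_s\sigma(u^*);-A,A),
\]
and assign $v=0$ to the final query. For a phase query, $|G-v|\le A/8$ everywhere. So $v=A$ implies $q(P)>\alpha$, and $v=-A$ implies $q(P)<-\alpha$.

The \emph{ideal game} differs from the real one in two ways. First, an evaluation returns $w(T)v/(3n)$, where $T$ is the set of sample points in the tuple. Second, the mechanism's answer is overridden to $\top$ when $v=A$, and to $\bot$ when $v=-A$.

Let the \emph{view} consist of the sample as a tuple in $\calX^n$, the mechanism's coins, and all the numbers $v$. It determines the answers, the phases and the evaluated tuples. Given the view:
\begin{itemize}
\item The features of the sample, the bits $\sigma(u)$ for $u\ne u^*$, and $\zeta$ keep their joint law. The set $\calZ\setminus S$ is a uniform subset of $\calX\setminus S$ of its size.
\item The bits $\sigma(u^*)$ are independent. At a phase query answered $\top$ we have $v>-A$. On this range, including the atom at $A$, the exponential law makes the likelihood ratio of $\sigma(u^*)=1$ to $\sigma(u^*)=0$ exactly $e^{\eps_s}$. So the bit is $1$ with probability $1/(1+e^{-\eps_s})\ge1/2+2\delta_s$.
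\end{itemize}
By Hoeffding's inequality, given the view, a completed phase $s$ drops $u^*$ with probability at most $e^{-L_s}$. It keeps any other given label with probability at most $e^{-L_s}$. Thus $U_s\setminus\{u^*\}$ has expected size at most $e^{R_0-L_s}$, and it is independent of the sample's features.

We list five bad events in the ideal game.
\begin{enumerate}
\item An evaluated tuple contains a point of $\calZ\setminus S$. This has probability at most $0.01$.
\item The phases do not finish within $m-1$ queries. Each offset satisfies $\xi\ge A$ with probability $m^{-1/4}$, which forces $\top$. As $k\le\sqrt m$, this event has probability at most $0.01$.
\item The phases finish with a list other than $\{u^*\}$. This has probability at most $\sum_se^{-L_s}+e^{-R_0}\le0.01$.
\item In some phase $s$, a label $u\in U_s\setminus\{u^*\}$ has $Z_u(S)>A-3g_s$. By \eqref{eq:tail}, this has probability at most $\sum_se^{-5L_s/8}\le0.01$.
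\item Event 4 does not occur, but some evaluation with $|T|>n-A$ is \emph{atypical}. This means that $Z_{u^*}(T)<A-g_0$, or that the evaluated query belongs to phase $s$ and $Z_u(T)>A-2g_s$ for some $u\in U_s\setminus\{u^*\}$.
\end{enumerate}

Event 5 is empty if queries are evaluated only at $S$. In general, our assumption $\alpha R\le cL^2/(L+\ln W)$ gives
\[
aA\le g_0/2,\qquad g_0^2/(8A)\ge\ln(200W).
\]
Fix the view and one evaluation. The sum $Z_{u^*}(S\setminus T)$ consists of fewer than $A$ draws without replacement, and its mean is at most $aA$. By Hoeffding's inequality, it exceeds $g_0$ with probability at most $e^{-g_0^2/(8A)}$. An atypical label $u\ne u^*$ must have both $Z_u(T)>A-2g_s$ and $Z_u(S\setminus T)<-g_s$. These two events are independent, so the expected number of such labels is at most
\[
e^{R_0-L_s}\cdot e^{-R_0+L_s/4}\cdot e^{-g_s^2/(2A)}\le e^{-g_0^2/(8A)} .
\]
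A union bound over the $W$ evaluations bounds the probability of Event 5 by $0.01$.

\subsubsection{Wrap-up}

The final answer in the ideal game is independent of $\zeta$. So with probability at least $0.4$, no bad event occurs and the final answer is wrong. When no bad event occurs, every ideal evaluation equals the real one. The two games then agree until an override first changes an answer, and at that moment the real mechanism errs. If no answer is changed, it errs on the final query. Moreover, the absence of Event 4 for $s=0$ makes $u^*$ the only label with $Z_u(S)=A$.

The resulting failure events are therefore disjoint for different $u^*$. Summing over $u^*$, the mechanism errs with probability at least
\[
K\cdot\frac{e^{-R_0}}{n+1}\cdot0.99\cdot0.4\ge\frac{e^{-L/2}}{6(n+1)}>\beta,
\]
where we used $n\le k/\alpha^2$ and \eqref{eq:regime}. Some fixed injection achieves this probability, which contradicts accuracy. \qed

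\appendix
\section{Missing Proofs}\label{app}

\subsection{Preliminaries}

We use the matrix Freedman inequality \cite[Theorem~1.2]{Tro11}. Consider a martingale of symmetric $N\times N$ matrices that starts at $0$ and has increments of norm at most $\rho$. The probability that, at some time, its largest eigenvalue is at least $x$ while its predictable quadratic variation has norm at most $\tau$ is at most
\[
N\exp\Big(-\frac{x^2/2}{\tau+\rho x/3}\Big).
\]

\subsection{Proof of Lemma~\ref{lem:score}}

Only the $N\le\alpha n$ free coordinates move, so we work in $\mathbb R^N$. In round $t$, let $z_t$ be the state, and let $g_t$ and $H_t$ be the gradient and Hessian of the smoothed query at $z_t$. Then $|g_t|^2\le\alpha n$ and $\|H_t\|\le4$. Put $\eps_t=Y_t-p_t$ and $v_t=p_t(1-p_t)$. Given the past, $\eps_t$ has mean $0$ and variance $v_t$. After the game ends, set $Y_t$, $p_t$, $g_t$ and $H_t$ to zero.

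Hold the transcript fixed, and let $D_t$ be the Jacobian of $z_t$ with respect to the initial state. It is determined by the rounds before $t$, and $D_1=I$. By the chain rule,
\[
s=\frac1b\sum_t\eps_tw_t,\qquad w_t=D_t^\T g_t,\qquad
D_{t+1}=(I-E_t+\theta\eps_tH_t)D_t,\qquad E_t=\frac\theta bv_tg_tg_t^\T .
\]
We have $\|E_t\|\le\theta\ln2m\le1$, and so $(I-E_t)^2\preceq I-E_t$. Let $A_t=D_t^\T D_t$ and $M_t=(I-E_t)H_t+H_t(I-E_t)$, so that $\|M_t\|\le8$. Expanding the square gives
\begin{equation}\label{eq:contract}
A_{t+1}+\frac\theta bv_tw_tw_t^\T\preceq A_t+\theta\eps_tD_t^\T M_tD_t+16\theta^2\eps_t^2A_t .
\end{equation}

\paragraph*{The total variance.} The process $\exp(\sum_{t'\le t}(p_{t'}/2-Y_{t'}))$ is a supermartingale, and $\sum_tY_t\le k$. So $\sum_tp_t\le26k$ except with probability $e^{-12k}\le e^{-12L}$. Since $\eps_t^2\le Y_t+p_t$, we then have
\begin{equation}\label{eq:var}
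\sum_tv_t\le27k,\qquad\sum_t\eps_t^2\le27k .
\end{equation}

\paragraph*{The variance in any one direction.} Apply matrix Freedman to the increments $\theta\eps_tD_t^\T M_tD_t\,\mathbf 1\{\|A_t\|\le2\}$, with $\rho=16\theta$, $\tau=256\theta^2\cdot27k$ and $x=1/2$. We have $\theta^2k=c_0^2/L$, $\theta\le c_0/L$ and $N\le e^L$. So for small $c_0$, outside a further event of probability $e^{-12L}$, all partial sums are $\preceq I/2$. Also $32\theta^2\cdot27k\le1/2$. Let $V_t=\sum_{t'\le t}v_{t'}w_{t'}w_{t'}^\T$. Summing \eqref{eq:contract} and using induction on $t$ gives $A_{t+1}+(\theta/b)V_t\preceq2I$. Hence, for all $t$,
\begin{equation}\label{eq:op}
|w_t|^2\le2\alpha n,\qquad\|V_t\|\le2b/\theta .
\end{equation}

\paragraph*{The tail of the score.} Let $\mu=2\alpha n(50L+27k/L)$, and define
\[
u_t=\sum_{t'\le t}\eps_{t'}w_{t'},\qquad B_t=(\mu I+V_t)^{-1},\qquad \Psi_t=u_t^\T B_tu_t,\qquad r_t=w_t^\T B_tu_{t-1}.
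\]
Both $B_t$ and $r_t$ are predictable. The Sherman--Morrison formula gives $B_{t-1}-B_t\succeq v_tB_tw_tw_t^\T B_t$. Under \eqref{eq:op}, this and Cauchy--Schwarz yield
\[
\Psi_t\le\Psi_{t-1}+2\eps_tr_t-v_tr_t^2+\frac{2\alpha n}\mu\eps_t^2,\qquad r_t^2\le\frac{2\alpha n}\mu\Psi_{t-1}\le\frac{\Psi_{t-1}}{50L}.
\]
If $|r_t|\le1$, the conditional mean of $e^{\eps_tr_t/2}$ is at most $e^{v_tr_t^2/4}$. By Ville's inequality, except with probability $e^{-12L}$, all partial sums of $(2\eps_tr_t-v_tr_t^2)\mathbf 1\{|r_t|\le1\}$ are at most $48L$. By \eqref{eq:var}, the terms $2\alpha n\eps_t^2/\mu$ sum to at most $L$. Induction now gives $|r_t|\le1$ and $\Psi_t\le49L$ for all $t$. So, with probability at least $1-3e^{-12L}$,
\[
\|s\|_1^2\le\frac{\alpha n}{b^2}\cdot49L\Big(\mu+\frac{2b}\theta\Big)=O\big(\ell^2L^2+\ell^2k+\ell L\sqrt{kL}\big)\le\Lambda^2 .
\]
The last step uses $\ell L\sqrt{kL}=\Gamma L^2$ and $\ell^2\le\Gamma$, which follows from \eqref{eq:regime}.

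\paragraph*{The exceptional event.} It remains to bound the second moment of $s$. Taking traces in \eqref{eq:contract} gives $\tr A_{t+1}\le F_t\tr A_t$, where $F_t=1+\theta\eps_t\kappa_t+16\theta^2\eps_t^2$ for a predictable $\kappa_t\in[-8,8]$. Since $F_t\ge1/2$,
\[
\Ex[(1-32\theta^2Y_t)F_t\mid\text{past}]\le1+16\theta^2v_t-16\theta^2p_t\le1 .
\]
At most $k$ of the $Y_t$ equal $1$, so $\Ex\tr A_t\le N(1-32\theta^2)^{-k}\le2N$. By orthogonality of martingale increments,
\[
\Ex\|s\|_1^2\le\frac N{b^2}\sum_t\Ex\big[v_t|g_t|^2\tr A_t\big]\le8\alpha nm\ln^2(2m)\le e^{3L}.
\]
By Cauchy--Schwarz, $\Ex(\|s\|_1-\Lambda)_+\le(e^{3L}\cdot3e^{-12L})^{1/2}\le e^{-4L}$. \qed

\end{document}
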